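# Minimax Theory for Innovation Variance Estimation in Functional Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovation variance of a functional autoregressive (FAR) model is the smallest mean squared error that a one-step forecast can have. Niu, Zhao, Chen and Wang (2025) estimate it by inserting a regularized inverse into the Yule–Walker equations. We determine how far this estimator can be improved. Consider uniformly stable Gaussian FAR($p$) models of fixed order whose operators are controlled in operator norm only, and whose unknown innovation covariance has eigenvalues $O(j^{-a})$, $a>1$. We prove that the minimax rate, up to constants, is
$$n^{-1/2}+n^{1-a}(\log n)^{-2(a-1)/a}.$$
Uniform root-$n$ estimation is therefore possible exactly when $a\ge 3/2$. In that range a bias-corrected estimator has the same normal limit as the sample variance of the unobserved innovations. For $a<2$, the plug-in estimator has worst-case error at least of order $n^{-(a-1)/a}$ under every deterministic tuning. The lower bound rests on a total variation comparison of weighted sums of Wishart matrices. The optimal estimator is tuned with the constants of the model class, and its direct evaluation takes quasi-polynomial time.

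## 1 Introduction

Functional autoregressions (Bosq, 2000) are a standard tool for forecasting dependent curves. The mean squared error of a forecast is the sum of an estimation error and the innovation variance $\sigma_\varepsilon^2=\mathbb E\|\varepsilon_1\|^2$. The latter determines what fraction of the variation is predictable at all, and estimates of it enter criteria for selecting the order and dimension of a model (Aue et al., 2015).

Niu et al. (2025) study a Tikhonov-truncation Yule–Walker estimator for FAR($p$) models with bounded autoregressive operators. In their theory, $\sigma_\varepsilon^2$ is the total variance of the Gaussian limit of the predictor and the constant in the variance term of the prediction error. They propose a plug-in estimator of it but give no rate. The difficulty is that a bounded operator can carry a little predictable signal in each of very many directions. Regularization treats this signal as noise, and the trace adds up the errors.

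Existing rate theory largely excludes this situation. Crambes and Mas (2013) obtain optimal prediction rates for independent data and Hilbert–Schmidt operators. For FAR(1), Mas and Roche (2026) prove minimax prediction bounds and Zhao (2026) obtains rates for the operator, both under conditions that imply the Hilbert–Schmidt property. Mollenhauer et al. (2022) formulate regression for bounded operators and derive rates in the Hilbert–Schmidt case. To our knowledge, the minimax rate for $\sigma_\varepsilon^2$ has not been determined.

The closest results concern independent observations with a scalar response. Verzelen and Gassiat (2018) show that, when the design covariance is unknown, explained variance cannot be estimated consistently once the dimension exceeds the sample size by a polynomial factor. Kong and Valiant (2018) estimate residual variance from fewer observations than dimensions by combining polynomial approximation with U-statistics; see also Kong and Valiant (2017). Our correction builds on their idea. The pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999) and gives exact logarithmic factors in Wu and Yang (2016). Here the decisive dimension is within a power of $\log n$ of the sample size, the observations are dependent, and both response and predictor are infinite-dimensional.

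We make three contributions, all for Gaussian, uniformly stable models with innovation eigenvalues $O(j^{-a})$. Write
$$\psi_n:=n^{1-a}(\log n)^{-2(a-1)/a}.$$
First, no estimator converges uniformly faster than $n^{-1/2}+\psi_n$. The proof shows that two centered, weighted Wishart sums with a common dominant summand are close in total variation when logarithmically many power sums of their weights agree. Chételat and Wells (2019) give total variation approximations of a Wishart matrix whose degrees of freedom exceed its dimension by a polynomial factor. Our comparison needs only a constant factor.

Second, an estimator tuned with the constants of the class attains this rate, including the logarithm. For $a\ge3/2$, endpoint included, it is asymptotically equivalent to $n^{-1}\sum_t\|\varepsilon_t\|^2$. It requires no eigenvalue gaps and no source condition.

Third, for $1<a<2$ the plug-in estimator, with its sample moments taken over a common time range, misses the optimal rate by a power of $n$ under every deterministic tuning. The operator-norm formulation matters for both lower bounds. Under a fixed Hilbert–Schmidt bound, a suitably tuned plug-in estimator is root-$n$ consistent for all $a>1$ (Remark 2).

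Section 2 sets up the model and Section 3 constructs the estimator. Section 4 states the results and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, and let $x\otimes y=\langle x,\cdot\rangle y$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal N}$. "Positive" means positive semi-definite, and $\preceq$ is the corresponding order. The $j$-th largest eigenvalue of $A$ is $\lambda_j(A)$. Operator products run from left to right as the index increases.

Constants $c,C>0$ may change from line to line. They depend only on the constants $(a,p,M,r)$ of Section 4.1. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform over the class defined there.

### 2.2 The FAR($p$) Model and Its Innovation Variance

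We observe $X_{1-p},\dots,X_n$ from the centered stationary process
$$X_t=\rho_1X_{t-1}+\dots+\rho_pX_{t-p}+\varepsilon_t=\boldsymbol\rho Y_{t-1}+\varepsilon_t,$$
where $Y_t=(X_t,\dots,X_{t-p+1})\in\mathcal H^p$. We allow $\rho_p=0$. With $\pi_1$ the first coordinate projection and $\Phi$ the companion operator, $Y_t=\Phi Y_{t-1}+\pi_1^*\varepsilon_t$.

Let $\mathcal C_0$, $\mathcal D$ and $\mathcal C_\varepsilon$ be the covariance operators of $X_t$, $Y_t$ and $\varepsilon_t$, and let $\mathcal E=\mathbb E[Y_{t-1}\otimes X_t]$. Then
$$\mathcal E=\boldsymbol\rho\mathcal D,\qquad \mathcal C_0=\boldsymbol\rho\mathcal D\boldsymbol\rho^*+\mathcal C_\varepsilon,\qquad \sigma_\varepsilon^2=\operatorname{tr}\mathcal C_\varepsilon. \tag{1}$$

### 2.3 The Yule–Walker Plug-in Estimator

Let $\widehat{\mathcal C}_0$, $\widehat{\mathcal D}$ and $\widehat{\mathcal E}$ be the averages over $1\le t\le n$ of $X_t\otimes X_t$, $Y_{t-1}\otimes Y_{t-1}$ and $Y_{t-1}\otimes X_t$. Let $(\widehat\lambda_j,\widehat\nu_j)$ be the eigenpairs of $\widehat{\mathcal D}$. For a truncation level $k_n$ and $\alpha_n>0$, the estimator of Niu et al. (2025) is
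$$\widehat{\mathcal D}^\dagger=\sum_{j\le k_n}\frac{\widehat\lambda_j}{\widehat\lambda_j^2+\alpha_n}\widehat\nu_j\otimes\widehat\nu_j,\qquad
\widehat{\mathcal C}_\varepsilon=\widehat{\mathcal C}_0-\widehat{\mathcal E}\widehat{\mathcal D}^\dagger\widehat{\mathcal E}^*,\qquad
\widehat\sigma_\varepsilon^2=\|\widehat{\mathcal C}_\varepsilon\|_{\mathcal N}. \tag{2}$$
Their three averages have slightly different end points. With our common range, $\widehat{\mathcal C}_\varepsilon$ dominates the covariance of the least squares residuals. Hence $0\preceq\widehat{\mathcal C}_\varepsilon\preceq\widehat{\mathcal C}_0$ and $\widehat\sigma_\varepsilon^2=\operatorname{tr}\widehat{\mathcal C}_\varepsilon$.

## 3 The Bias-Corrected Estimation

### 3.1 Polynomial Regularization

Put $V_t=(X_t,Y_{t-1})\in\mathcal H\oplus\mathcal H^p$ and $\Sigma=\mathbb E[V_t\otimes V_t]$. Given bounded positive operators $Q$ on $\mathcal H$ and $G_1,\dots,G_m$ on $\mathcal H^p$, define
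$$\mathcal K(\Sigma_0,\dots,\Sigma_m)=\operatorname{tr}\Big[(Q\oplus0)\Sigma_0\prod_{i=1}^m\{I-(0\oplus G_i)\Sigma_i\}\Big].$$
Expanding the product and using (1) gives
$$\mathcal K(\Sigma,\dots,\Sigma)=\operatorname{tr}(Q\mathcal C_\varepsilon)+b_n,\qquad
b_n:=\operatorname{tr}\Big[Q\boldsymbol\rho\mathcal D\prod_{i=1}^m(I-G_i\mathcal D)\,\boldsymbol\rho^*\Big]. \tag{3}$$
Since $\mathcal K$ is affine in each argument, independent copies of $V_t\otimes V_t$ estimate the left side without bias. We choose the $G_i$ to make $b_n$ small. We choose $Q$ to suppress the leading output directions, where the plug-in estimator is already accurate.

### 3.2 The Estimator

Let $a$ be the decay exponent in Assumption 3 below, and let $K\ge1$ be a large constant. Set
$$\gamma=\frac{a-1}{4(a+1)},\qquad \delta=\frac{\gamma(a-1)}{4a},\qquad \eta=n^{-\gamma},\qquad \tau=Kn^{-a},$$
$$J=\lceil3a\log n\rceil,\qquad L=\lceil\tfrac\delta2\log n\rceil,\qquad m=2J+L-1,\qquad q=\lceil\log^3n\rceil .$$
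Let $\widetilde{\mathcal C}$ be the average of $X_t\otimes X_t$ over $1\le t\le n^{1/3}$, and let $\widetilde{\mathcal D}$ be the average of $Y_t\otimes Y_t$ over $1\le t\le n/3$. Define
$$Q=\eta(\widetilde{\mathcal C}+\eta)^{-1},\qquad s_i=(3/2)^{J-i}\tau,\qquad T_i=\tfrac12(\widetilde{\mathcal D}+s_i)^{-1},$$
$$(G_1,\dots,G_m)=\Big(T_1,\dots,T_J,\ \frac{T_J}{\sin^2(\pi/L)},\dots,\frac{T_J}{\sin^2((L-1)\pi/L)},\ T_J,\dots,T_1\Big).$$
The outer blocks are a damped form of nonstationary iterated Tikhonov regularization (Hanke and Groetsch, 1998), and they remove the signal at eigenvalues above $\tau$. The middle block produces a Fejér polynomial, which lowers this level to $\tau/L^2$.

Let $\mathcal I$ be the set of ordered tuples $(t_0,\dots,t_m)$ of integers in $(n/2,n]$ whose pairwise distances exceed $2q$. It is nonempty for large $n$. Our estimator is
$$\check\sigma_\varepsilon^2=\operatorname{tr}\{(I-Q)\widehat{\mathcal C}_\varepsilon\}+\mathbb U_n,\qquad
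\mathbb U_n=\frac1{|\mathcal I|}\sum_{\mathbf t\in\mathcal I}\mathcal K(V_{t_0}\otimes V_{t_0},\dots,V_{t_m}\otimes V_{t_m}), \tag{4}$$
where $\widehat{\mathcal C}_\varepsilon$ is computed with $k_n=n$ and $\alpha_n=n^{-2a/(a+1)}$.

## 4 Asymptotic Results

### 4.1 Model Assumptions

Fix $p\ge1$, $a>1$, $r\in(0,1)$ and $M\ge r^{1-p}$.

**Assumption 1.** The innovations are i.i.d., centered and Gaussian.

**Assumption 2.** $\|\Phi^h\|\le Mr^h$ for all $h\ge0$.

**Assumption 3.** $\lambda_j(\mathcal C_\varepsilon)\le Mj^{-a}$ for all $j\ge1$.

Denote by $\mathcal P_a$ the class of models satisfying these assumptions. Assumption 2 is a uniform version of the stability condition of Niu et al. (2025), and it implies $\|\boldsymbol\rho\|\le M$. The restriction on $M$ says that white noise belongs to the class. Eigenvalues may be repeated, and all eigenvectors are unknown.

### 4.2 Minimax Lower Bound

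**Theorem 1.** *For every $a>1$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\sigma^2}\ \sup_{\mathcal P_a}\ \mathbb P\big(|\widetilde\sigma^2-\sigma_\varepsilon^2|\ge c(n^{-1/2}+\psi_n)\big)\ge\tfrac14,$$
*where the infimum is over all estimators. For $a<3/2$, the bound holds on a subclass, depending on $n$, in which $\boldsymbol\rho$ has finite rank and the eigenvalues of $\mathcal D$ are known and of exact order $j^{-a}$.*

The proof constructs two processes that contain different amounts of delayed, and hence predictable, noise. After a random rotation of the coordinates, their samples are asymptotically indistinguishable.

**Remark 1.** In that construction $\operatorname{tr}\mathcal C_0$ is known, and $\boldsymbol\rho$ vanishes on the first $n-1$ eigenvectors $\nu_j$ of $\mathcal D$. For $k_n<n$, the truncation bias $\sum_{j>k_n}\lambda_j(\mathcal D)\|\boldsymbol\rho\nu_j\|^2$ in Theorem 4 of Niu et al. (2025) then equals $\operatorname{tr}\mathcal C_0-\sigma_\varepsilon^2$. For $a<3/2$, this bias cannot be estimated uniformly with error $o(\psi_n)$ either.

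### 4.3 Optimal Rate and Asymptotic Normality

**Theorem 2.** *Let $K$ be a sufficiently large constant depending on $(a,p,M,r)$.*

*(i) Uniformly over $\mathcal P_a$,*
$$\check\sigma_\varepsilon^2=\frac1n\sum_{t=1}^n\|\varepsilon_t\|^2+b_n+o_{\mathbb P}(n^{-1/2}),\qquad \mathbb P(0\le b_n\le C\psi_n)\to1 .$$
*In particular, $\check\sigma_\varepsilon^2-\sigma_\varepsilon^2=O_{\mathbb P}(n^{-1/2}+\psi_n)$.*

*(ii) If $a\ge3/2$, then for every model in $\mathcal P_a$ with $\mathcal C_\varepsilon\ne0$,*
$$\frac{\sqrt n\,(\check\sigma_\varepsilon^2-\sigma_\varepsilon^2)}{\sqrt2\,\|\widehat{\mathcal C}_\varepsilon\|_{\mathcal S}}\overset d\to N(0,1).$$

**Corollary 1.** *The minimax rate in probability over $\mathcal P_a$ is $\psi_n$ for $1<a<3/2$ and $n^{-1/2}$ for $a\ge3/2$.*

At $a=3/2$ we have $\psi_n=n^{-1/2}(\log n)^{-2/3}$. The logarithmic gain is what makes the normal limit centered at this endpoint.

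### 4.4 Suboptimality of the Plug-in Estimator

**Theorem 3.** *Let $1<a<2$. There is $c>0$ such that, for all deterministic sequences $k_n$ and $\alpha_n>0$, the estimator (2) satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_a}\ \mathbb P\big(|\widehat\sigma_\varepsilon^2-\sigma_\varepsilon^2|\ge cn^{-(a-1)/a}\big)\ge c .$$

For example, at $a=3/2$ the plug-in estimator is no better than $n^{-1/3}$, while (4) attains $n^{-1/2}$. The exponents can be read as roughness levels in $L^2([0,1])$. Fractional Brownian motion with Hurst index $H$ has $a=2H+1$ (Bronski, 2003), so the thresholds $a=2$ and $a=3/2$ match its eigenvalue decay at $H=1/2$ and $H=1/4$.

**Remark 2.** If $\|\boldsymbol\rho\|_{\mathcal S}$ is also bounded by a fixed constant, Lemma B.2 shows that (2), tuned as in (4), is root-$n$ consistent for every $a>1$. The finite-rank operators in our lower bounds have Hilbert–Schmidt norms that grow with $n$.

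## 5 Conclusion

For Gaussian FAR($p$) models with uniformly stable bounded operators, the innovation variance has minimax rate $n^{-1/2}+\psi_n$. The deterministically tuned Yule–Walker plug-in estimator loses the parametric rate below $a=2$. Bias correction restores it down to $a=3/2$, and no method goes further. The estimator (4) establishes what is attainable and is not intended for routine use, since it averages $n^{O(\log n)}$ terms. Efficient computation, adaptation to $a$ and non-Gaussian upper bounds are not addressed here.

## Appendix A. Proof of Theorem 1

The symbols $L$ and $m$ are local to this appendix. Let $\mathcal W_N(k)$ be the law of $\sum_{i\le k}g_ig_i^{\mathsf T}$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^N$, $N\ge2$. On symmetric matrices $S$, let $\partial$ be the matrix of differential operators with entries $\frac12(1+\mathbf 1_{i=j})\,\partial/\partial S_{ij}$. Its matrix powers satisfy $\partial^me^{\operatorname{tr}(\Theta S)}=\Theta^me^{\operatorname{tr}(\Theta S)}$ for symmetric $\Theta$.

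### A.1 Comparison of Wishart Sums

**Lemma A.1.** *Let $f$ be the density of $\mathcal W_N(10N)$. There is an absolute constant $C_*\ge1$ such that $\int\|\partial^mf(S)\|\,dS\le C_*^m$ for $1\le m\le N$.*

*Proof.* On the positive definite cone, $f(S)$ is proportional to $(\det S)^\beta e^{-\operatorname{tr}S/2}$ with $2\beta=9N-1$. Since $\beta>N$, its extension by zero has continuous, integrable derivatives up to order $N$.

For a positive integer $k$, differentiate the identity
$$(\det S)^{-k/2}=(2\pi)^{-Nk/2}\int_{\mathbb R^{N\times k}} e^{-\operatorname{tr}(SZZ^{\mathsf T})/2}\,dZ.$$
This gives
$$(\det S)^{k/2}(-2\partial)^m(\det S)^{-k/2}=\mathbb E(ZZ^{\mathsf T})^m=:P_m(k,S^{-1}),$$
where $Z$ has independent $N(0,S^{-1})$ columns. By Wick's formula, $P_m$ is a sum over pairings of terms $k^{l}S^{-j_0}\prod_{i\ge1}\operatorname{tr}S^{-j_i}$. Each term has coefficient one and $\sum_{i\ge0}j_i=m$.

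The left side is also a polynomial in $k$, so it equals $P_m(k,S^{-1})$ at $k=-2\beta$ as well. Bounding term by term,
$$\|P_m(-2\beta,S^{-1})\|\le\|S^{-1}\|^m\,\|P_m(2\beta,I)\|\le(CN\|S^{-1}\|)^m .$$
The last step uses $m\le N$ and the standard bound $\mathbb P(\|Z\|>\sqrt N+\sqrt k+x)\le e^{-x^2/2}$ for a standard Gaussian $N\times k$ matrix.

For such a matrix with $k\ge N$, Proposition A.3 of Halko et al. (2011) implies
$$\mathbb P\big(\|(ZZ^{\mathsf T})^{-1}\|^{1/2}\ge x\big)\le\Big(\frac{e\sqrt k}{(k-N+1)x}\Big)^{k-N+1}.$$
Under $f$, therefore, $\mathbb P(N\|S^{-1}\|\ge x)\le x^{-9N/2}$ for $x\ge1$, and $\mathbb E(N\|S^{-1}\|)^m\le2$ for $m\le N$. Finally,
$$\partial^mf/f=(\det S)^{-\beta}(\partial-I/2)^m(\det S)^\beta,$$
and the binomial theorem completes the proof. ∎

**Lemma A.2.** *Let $1\le L<N$, and let $d_0,\dots,d_{L-1}$ be positive integers. Let $u_i:[0,1]\to(0,u_*]$ be continuously differentiable, with*
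$$\sum_id_i\dot u_iu_i^k=0\qquad(1\le k\le L-1). \tag{5}$$
*For independent $W\sim\mathcal W_N(10N)$ and $W_i\sim\mathcal W_N(d_i)$, put $S_\theta=W+\sum_iu_i(\theta)(W_i-d_iI)$. Then*
$$\mathrm{TV}(S_0,S_1)\le NC_*(2C_*u_*)^L\int_0^1\sum_id_i|\dot u_i|\,d\theta .$$

*Proof.* For purely imaginary symmetric $\Theta$, let $\varphi_\theta=\mathbb Ee^{\operatorname{tr}(\Theta S_\theta)}$. The Wishart characteristic function gives
$$\frac{\dot\varphi_\theta}{\varphi_\theta}=\sum_id_i\dot u_i\operatorname{tr}\{\Theta(I-2u_i\Theta)^{-1}-\Theta\}
=\sum_id_i\dot u_i(2u_i)^L\operatorname{tr}\{\Theta^{L+1}(I-2u_i\Theta)^{-1}\}.$$
The second equality uses a finite geometric expansion and (5).

Let $g_i$ be the first Gaussian vector in $W_i$. Since $\mathbb E[gg^{\mathsf T}e^{ug^{\mathsf T}\Theta g}]=(I-2u\Theta)^{-1}\mathbb Ee^{ug^{\mathsf T}\Theta g}$,
$$\dot\varphi_\theta=\sum_id_i\dot u_i(2u_i)^L\,\mathbb E\big[g_i^{\mathsf T}\Theta^{L+1}g_i\,e^{\operatorname{tr}(\Theta S_\theta)}\big].$$
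The matrix $W$ is independent of $g_i$ and of $R_\theta:=S_\theta-W$. Integration by parts in $W$ shows that the last expectation is the Fourier transform of
$$S\mapsto(-1)^{L+1}\,\mathbb E\big[g_i^{\mathsf T}(\partial^{L+1}f)(S-R_\theta)\,g_i\big].$$
By Lemma A.1, this function has $L^1$ norm at most $NC_*^{L+1}$. Integrate over $\theta$ and use uniqueness of Fourier transforms. ∎

### A.2 Choice of the Weights

Condition (5) fixes the power sums of orders $2,\dots,L$. The next lemma moves the first power sum while respecting the eigenvalue decay.

**Lemma A.3.** *Let $1<a<3/2$, $u_*=1/(2eC_*)$ and $L=\lceil3\log n\rceil$. For large $n$ there are $d_i$ and $u_i$ as in Lemma A.2 such that, for all $\theta\in[0,1]$ and $x>0$,*
$$\sum_id_i\dot u_i=cnL^{2/a-2},\qquad\sum_id_i|\dot u_i|\le n,\qquad\sum_{i:\,u_i\ge x}d_i\le Cnx^{-1/a}.$$

*Proof.* For distinct positive nodes $v_0,\dots,v_{L-1}$, let $\ell_i(v)=\prod_{j\ne i}v_j/(v_j-v_i)$. Lagrange interpolation at zero gives
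$$\sum_i\ell_i(v)v_i^k=\mathbf 1_{k=0}\qquad(0\le k<L). \tag{6}$$
Start from $v_i^0=i^2+1$. Since $\prod_{j\ge1}(1+j^{-2})<4$, we have $|\ell_0(v^0)|\le4$. For $i\ge1$,
$$|\ell_i(v^0)|\le\frac4{i^2}\prod_{\substack{1\le j<L\\j\ne i}}\frac{j^2}{|j^2-i^2|}
=\frac8{i^2}\,\frac{\{(L-1)!\}^2}{(L-1-i)!\,(L-1+i)!}\le\frac8{i^2}.$$
Put $b=2/a-1\in(0,1)$ and consider the box $|v_i-v_i^0|\le(i+1)^b/8$. On this box, $\sum_j|v_j-v_j^0|/v_j^0\le C$ and
$$\frac{|v_i-v_i^0|+|v_j-v_j^0|}{|v_i^0-v_j^0|}\le\tfrac12|i-j|^{b-2}\qquad(i\ne j).$$
The right side is at most $1/2$ and is summable in $j$, uniformly in $i$. Thus the nodes stay distinct, and $|\ell_i(v)|\le A(i+1)^{-2}$ on the box for a constant $A=A(a)$.

Let $R=nL^{2/a}$ and $d_i=\lceil R(i+1)^{-2-b}\rceil$. Solve
$$d_i\dot v_i=\frac{R}{16A}\,\ell_i(v),\qquad v(0)=v^0.$$
Since $|\dot v_i|\le(i+1)^b/16$ in the box, the solution exists and stays there on $[0,1]$. Set $u_i=u_*v_i/(2L^2)$, so that $0<u_i\le u_*(i+1)^2/L^2$.

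Identity (6) gives (5) and the first claim. The bound on $\ell_i$ gives the second. For the third, $n\ge L$ implies $d_i\le2R(i+1)^{-1-2/a}$, and $u_i\ge x$ forces $i+1\ge L\sqrt x$. The sum is therefore at most $CR(L\sqrt x)^{-2/a}=Cnx^{-1/a}$. ∎

### A.3 The Two Processes

If $a\ge3/2$, then $\psi_n=o(n^{-1/2})$. Compare one-dimensional Gaussian white noises with variances $1$ and $1-cn^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$, so their total variation distance is at most $1/2$ for small $c$. Le Cam's two-point bound proves the claim.

Now let $a<3/2$. Put $N=2n+3p$, $\phi=r^p$ and $\kappa=c_0n^{-a}$, where $c_0$ is a small constant. For $u>0$ and $\chi\in\{0,\phi\}$, a *block* of weight $u$ is the process
$$\sqrt{\kappa u}\,\big(\xi_t,\ \chi\xi_{t-p}+\sqrt{1-\chi^2}\,\xi_t'\big)\in\mathbb R^2,$$
where all $\xi_t,\xi'_t$ are independent standard normals. A block is autoregressive with only a lag-$p$ coefficient, of norm $\chi$. Its covariance is $\kappa uI_2$ and its innovation variance is $\kappa u(2-\chi^2)$.

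The observed part of a block is linear in a standard Gaussian vector $g\in\mathbb R^N$. Its Gram matrix, which records the inner products between observations at all pairs of times, is therefore $\kappa u\,\mathcal A_\chi(gg^{\mathsf T})$ for a linear map $\mathcal A_\chi$. Each coordinate is white noise on its own, so
$$\mathcal A_\phi(I_N)=\mathcal A_0(I_N)=2I_{n+p}. \tag{7}$$

Take the weights of Lemma A.3. Let $\mathcal U_\theta$ consist of $10N$ copies of $1$ and $d_i$ copies of each $u_i(\theta)$, and let $\mu_\theta=\sum_id_iu_i(\theta)$. For $\theta\in\{0,1\}$, form the direct sum of independent blocks with $\chi=\phi$ and weights $\mathcal U_\theta$, and further independent blocks with $\chi=0$ and weights $\mathcal U_{1-\theta}$. By (7), its Gram matrix has the law of
$$\kappa\{\mathcal A_\phi(S_\theta)+\mathcal A_0(S'_{1-\theta})+2(\mu_0+\mu_1)I\},$$
where $S'$ is an independent copy of $S$. Lemmas A.2 and A.3 bound the total variation distance between these two laws by $2NC_*e^{-L}n=O(n^{-1})$.

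Place both processes in the same finite-dimensional subspace of $\mathcal H$ and apply a Haar-distributed orthogonal map of that subspace. Two samples with the same Gram matrix differ by an orthogonal map. Hence the conditional law of the rotated sample given its Gram matrix does not depend on $\theta$. On the orthogonal complement, add independent Gaussian white noise with eigenvalues $c_0j^{-a}$. The two resulting mixtures are still $O(n^{-1})$ apart in total variation.

Every component of these mixtures belongs to $\mathcal P_a$. Indeed, $\|\Phi\|\le1$ and $\Phi^p=\rho_p\oplus\dots\oplus\rho_p$, so $\|\Phi^h\|\le r^{p\lfloor h/p\rfloor}\le Mr^h$. The number of eigenvalues of $\mathcal C_0$ that are at least $x$ is bounded by
$$Cn(\kappa/x)^{1/a}+(c_0/x)^{1/a}\le(M/x)^{1/a}$$
for small $c_0$. Since $\mathcal C_\varepsilon\preceq\mathcal C_0$, Assumption 3 holds. Moreover, $\mathcal D=\mathcal C_0\oplus\dots\oplus\mathcal C_0$ has the same eigenvalues in every component, and they are of exact order $j^{-a}$.

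The innovation variance is constant within each mixture. Its two values differ by
$$\kappa\phi^2(\mu_1-\mu_0)=cn^{1-a}L^{2/a-2}\asymp\psi_n .$$
Le Cam's bound for the two mixtures completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Covariance Estimates

Write $Y_t=\sum_{h\ge0}B_hz_{t-h}$, where $B_h=\Phi^h\pi_1^*\mathcal C_\varepsilon^{1/2}$ and the $z_t$ have independent standard Gaussian coordinates. For $s>0$, put
$$A_h(s)=(\mathcal D+s)^{-1/2}B_h,\qquad \mathfrak d(s)=\operatorname{tr}\{\mathcal D(\mathcal D+s)^{-1}\},\qquad \varrho=r^{1/a}.$$
We have $\mathcal D=\sum_hB_hB_h^*$ and $\lambda_j(B_hB_h^*)\le M^3r^{2h}j^{-a}$. Since $(\mathcal D+s)^{-1}\preceq(B_hB_h^*+s)^{-1}$,
$$\|A_h(s)\|_{\mathcal S}^2\le\sum_j\min(1,M^3r^{2h}j^{-a}/s)\le C\varrho^{2h}s^{-1/a},\qquad\mathfrak d(s)\le Cs^{-1/a}. \tag{8}$$

**Lemma B.1.** *Let $\mathcal D_\ell$ be the average of $\ell$ consecutive operators $Y_t\otimes Y_t$. There is a constant $K_0\ge1$ such that, with probability tending to one uniformly as $\ell\to\infty$,*
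$$\tfrac12(\mathcal D+s)\preceq\mathcal D_\ell+s\preceq\tfrac32(\mathcal D+s)\quad\text{for all }s\ge K_0\ell^{-a}.$$

*Proof.* We use Theorem 3.1 of Krahmer et al. (2014). Let a set of matrices $F$ have Hilbert–Schmidt radius $r_2$, operator-norm radius $r_\infty$, and Talagrand functional $\gamma_2$ for the operator norm. For a standard Gaussian vector $z$, that theorem states that
$$\sup_F\big|\|Fz\|^2-\mathbb E\|Fz\|^2\big|\le C\{\gamma_2(\gamma_2+r_2)+r_2r_\infty\}+y$$
except with probability $2\exp[-c\min\{y^2r_\infty^{-2}(\gamma_2+r_2)^{-2},\,yr_\infty^{-2}\}]$.

It suffices to treat $s=K_0\ell^{-a}$. Write $A_h=A_h(s)$ and, for $\|x\|\le1$, define
$$F_xz=\ell^{-1/2}\Big(\sum_h\langle A_h^*x,z_{t-h}\rangle\Big)_{1\le t\le\ell}.$$
The supremum above is then $\|(\mathcal D+s)^{-1/2}(\mathcal D_\ell-\mathcal D)(\mathcal D+s)^{-1/2}\|$. Since $\sum_hA_hA_h^*\preceq I$, we have $r_2\le1$. Also,
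$$\|F_x\|\le\ell^{-1/2}\sum_h\|A_h^*x\|\le C\ell^{-1/2}\|\Xi^{1/2}x\|,\qquad\Xi:=\sum_h(h+1)^2A_hA_h^*.$$
The first inequality, together with $\|A_h\|\le\min(1,C\varrho^h\sqrt\ell)$, gives $r_\infty\le C\ell^{-1/2}\log\ell$. The ellipsoid $\{\Xi^{1/2}x:\|x\|\le1\}$ has Talagrand functional at most $C(\operatorname{tr}\Xi)^{1/2}$ (Talagrand, 2005). The second inequality and (8) therefore give $\gamma_2\le CK_0^{-1/(2a)}$.

Take $K_0$ large and $y=1/4$. The cited theorem concerns finite matrices, so apply it to finitely many lags and coordinates first. The bounds are unchanged by this truncation, and the truncated variables converge in $L^2$. ∎

Let $\mathcal C^\circ=n^{-1}\sum_t\varepsilon_t\otimes\varepsilon_t$ and $U=n^{-1}\sum_tY_{t-1}\otimes\varepsilon_t$, and put $Z(s)=\|U(\mathcal D+s)^{-1/2}\|_{\mathcal S}^2$. Orthogonality of martingale differences gives
$$\mathbb EZ(s)=\sigma_\varepsilon^2\,\mathfrak d(s)/n. \tag{9}$$
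For a bounded function $g$, let $R_g=I-\widehat{\mathcal D}g(\widehat{\mathcal D})$. Substituting the model equation yields
$$\widehat{\mathcal C}_0-\widehat{\mathcal E}g(\widehat{\mathcal D})\widehat{\mathcal E}^*-\mathcal C^\circ
=\boldsymbol\rho\widehat{\mathcal D}R_g\boldsymbol\rho^*+\boldsymbol\rho R_gU^*+UR_g\boldsymbol\rho^*-Ug(\widehat{\mathcal D})U^*. \tag{10}$$

**Lemma B.2.** *With the tuning in (4), $\|\widehat{\mathcal C}_\varepsilon-\mathcal C^\circ\|=O_{\mathbb P}(n^{-a/(a+1)})$. Under a fixed bound on $\|\boldsymbol\rho\|_{\mathcal S}$, the same holds in nuclear norm.*

*Proof.* Put $\kappa=n^{-a/(a+1)}$ and $g(\lambda)=\lambda/(\lambda^2+\kappa^2)\le2/(\lambda+\kappa)$. Then $\|\widehat{\mathcal D}R_g\|\le\kappa$ and $\|R_g(\widehat{\mathcal D}+\kappa)^{1/2}\|^2\le2\kappa$. On the event of Lemma B.1, $\|U(\widehat{\mathcal D}+\kappa)^{-1/2}\|_{\mathcal S}^2\le2Z(\kappa)$. In either case the relevant norm of (10) is at most a constant times $\kappa+Z(\kappa)$. This is $O_{\mathbb P}(\kappa)$ by (8) and (9). ∎

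### B.2 The Bias

Let $\mathcal G$ be the event that the conclusion of Lemma B.1 holds for both initial samples in Section 3.2. It depends only on the data up to time $n/3$, and $\mathbb P(\mathcal G)\to1$. Take $K\ge4^aK_0$. On $\mathcal G$, for large $n$,
$$T_i\preceq(\mathcal D+\tau)^{-1},\qquad\widetilde{\mathcal D}\preceq\tfrac32\mathcal D+\tfrac12\tau,\qquad
\operatorname{tr}(Q\mathcal C_0)\le2\eta\,\mathfrak d(\eta)\le Cn^{-4\delta}. \tag{11}$$
The last bound uses $\gamma<1/4$ and the fact that $\mathcal C_0$ is a compression of $\mathcal D$.

**Lemma B.3.** *On $\mathcal G$, for large $n$, $0\le b_n\le C\psi_n$.*

*Proof.* Let $R=(I-T_J\mathcal D)\cdots(I-T_1\mathcal D)$ and $\Omega_i=I+\widetilde{\mathcal D}/s_i$. Given $x$, put $x'=(I-T_i\mathcal D)x$. Since $\Omega_iT_i=I/(2s_i)$ and $\mathcal DT_i\mathcal D\preceq\mathcal D$,
$$\langle x',\Omega_ix'\rangle\le\langle x,\Omega_ix\rangle-\frac{\langle x,\mathcal Dx\rangle}{2s_i}
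\le\Big(1+\frac\tau{6s_i}\Big)\langle x,\Omega_{i-1}x\rangle .$$
The second inequality uses $\Omega_i-\Omega_{i-1}=\widetilde{\mathcal D}/(3s_i)$ and (11). Now $\sum_i\tau/s_i\le3$, $s_0\ge1$ and $T_J^{-1}=2\tau\Omega_J$. Iterating gives
$$\|T_J^{-1/2}R\|^2\le C\tau. \tag{12}$$

The polynomial $F(x)=\prod_{i=1}^{L-1}\{1-x/\sin^2(\pi i/L)\}$ satisfies the classical identity
$$F(\sin^2\vartheta)=\frac{\sin^2(L\vartheta)}{L^2\sin^2\vartheta}.$$
Hence $0\le xF(x)\le\min(x,L^{-2})$ on $[0,1]$. Let $H=T_J^{1/2}\mathcal DT_J^{1/2}$. Then $0\preceq H\preceq I$ and $\lambda_j(H)\le\lambda_j(\mathcal D)/\tau$.

Because $\mathcal D(I-T_i\mathcal D)=(I-\mathcal DT_i)\mathcal D$,
$$\mathcal D\prod_{i=1}^m(I-G_i\mathcal D)=R^*T_J^{-1/2}\,HF(H)\,T_J^{-1/2}R\succeq0 .$$
Using $Q\preceq I$, (12) and (8), we conclude that
$$0\le b_n\le C\sum_j\min\{\lambda_j(\mathcal D),\tau/L^2\}\le C(\tau/L^2)^{1-1/a}\le C\psi_n.\qquad∎$$

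### B.3 The Variance

**Lemma B.4.** *Let $(v_t)$ be a centered stationary Gaussian sequence in a separable Hilbert space, with $\Gamma_h=\mathbb E[v_0\otimes v_h]$ and $\Gamma=\Gamma_0$. Suppose that*
$$\|\Gamma\|\le2,\qquad\|\Gamma_h\|_{\mathcal N}\le d\varrho^{|h|},\qquad\Gamma_h=0\ \text{ for }|h|>q.$$
*Let $N_0,\dots,N_m$ be bounded positive operators and $H_i=\Gamma^{1/2}N_i\Gamma^{1/2}$. Assume $\operatorname{tr}H_0\le\omega$ and $\max(1,\|N_i\|,\|H_i\|)\le w_i$ for $i\ge1$, and put $w=\prod_iw_i$. If $m,q\ge1$, $d\ge18mq^2$ and $n\ge20m^2q$, then the average over $\mathcal I$ of*
$$\operatorname{tr}\Big[N_0(v_{t_0}\otimes v_{t_0})\prod_{i=1}^m\{I-N_i(v_{t_i}\otimes v_{t_i})\}\Big]$$
*has variance at most $C\omega^2w^2mq^2d^{-1}\exp\{Cm(d/n)^{1/4}\}$, where $C$ depends only on $\varrho$.*

*Proof.* **Step 1: expansion.** Write $v_t\otimes v_t=\Gamma+\Delta_t$ and $\Pi_{i,j}=\prod_{i<l<j}(I-N_l\Gamma)$. The centered kernel is the sum, over nonempty sets $S=\{i_1<\dots<i_k\}\subset\{0,\dots,m\}$, of
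$$\mathcal K_S(\mathbf t)=\operatorname{tr}(\Lambda_1\Delta_{t_{i_1}}\cdots\Lambda_k\Delta_{t_{i_k}}).$$
Here $\Lambda_j=-\Pi_{i_{j-1},i_j}N_{i_j}$ for $j\ge2$, and
$$\Lambda_1=\begin{cases}\Pi_{i_k,m+1}N_0,&i_1=0,\\-\Pi_{i_k,m+1}N_0\Gamma\,\Pi_{0,i_1}N_{i_1},&i_1>0.\end{cases}$$
We have $\Gamma^{1/2}(I-N_l\Gamma)=(I-H_l)\Gamma^{1/2}$ and $\|I-H_l\|\le w_l$. The identity $\Pi_{i,j}=I-\sum_{i<l<j}N_l\Gamma\Pi_{l,j}$ then gives
$$\|\Pi_{i,j}\|\le2(j-i)\prod_{i<l<j}w_l.$$
Moreover, up to sign, $\Gamma^{1/2}\Lambda_1\Gamma^{1/2}$ is a product of $H_0$, factors $I-H_l$, and $H_{i_1}$ if $i_1>0$. The $k$ cyclic gaps of $S$ sum to $m+1$, so the arithmetic–geometric mean inequality gives
$$\|\Gamma^{1/2}\Lambda_1\Gamma^{1/2}\|_{\mathcal N}\prod_{j\ge2}\|\Lambda_j\|\le\omega w(4m/k)^k. \tag{13}$$

**Step 2: matching the times.** Consider $\mathbb E[\mathcal K_S(\mathbf t)\mathcal K_{S'}(\mathbf t')]$. Each time in one tuple is within distance $q$ of at most one time in the other. A factor $\Delta_t$ with no such partner is centered and independent of the remaining factors. The expectation therefore vanishes unless $|S|=|S'|=k$ and there is a bijection $\pi:S\to S'$ with lags $h_i=t'_{\pi(i)}-t_i\in[-q,q]$.

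Let $n'\ge n/2$ be the number of integers in $(n/2,n]$. A union bound gives $|\mathcal I|\ge(n')^{m+1}/2$. A given bijection and given lags thus account for a fraction at most $4(2/n)^k$ of $\mathcal I^2$.

**Step 3: Wick's formula.** Each $\Delta_t$ contains two occurrences of $v_t$, which we call slots. Centering removes the pairing of these two slots with each other. Wick's formula therefore has $2^k$ terms, one for each way of pairing the slots of every $i\in S$ with those of $\pi(i)$.

Fix such a term and identify paired slots. The operators $\Lambda_j$ join the $2k$ slots in a perfect matching $\mathfrak m$, and the operators $\Lambda'_j$ of $S'$ give a second perfect matching $\mathfrak m'$. The term is a product of traces, one for each cycle of $\mathfrak m\cup\mathfrak m'$. Along a cycle, each edge contributes its operator or the adjoint, and each slot of an index $i$ contributes $\Gamma_{\pm h_i}$. Let $\nu$ be the number of cycles.

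Call a cycle *special* if it contains $\Lambda_1$ or $\Lambda_1'$. There are one or two special cycles. In these, write $\Gamma_h=\Gamma^{1/2}R_h\Gamma^{1/2}$ with $\|R_h\|\le1$ (Baker, 1973, Theorem 1), and use the nuclear norm in (13). In every other cycle, use the nuclear norm for the covariance with the largest absolute lag and operator norms for the other factors. The term is then at most
$$4^k\omega^2w^2(4m/k)^{2k}\,d^{\nu-1}\prod_{\text{nonspecial cycles}}\varrho^{\max|h_i|} \tag{14}$$
in absolute value, where each maximum is over the indices meeting the cycle.

**Step 4: summing over lags.** Call $i\in S$ *good* if one of its slots lies in a nonspecial cycle with two slots. The product in (14) is at most $\prod_{i\text{ good}}\varrho^{|h_i|/2}$.

If the cycles have $2l_1,\dots,2l_\nu$ slots, then $\sum_j(l_j-1)=k-\nu$. Cycles with more than two slots therefore contain at most $4(k-\nu)$ slots. Special cycles with two slots contain at most four more. Hence at most $2(k-\nu)+2$ indices are not good, and the sum of the product over all lags is at most $C^k(3q)^{2(k-\nu)+2}$.

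**Step 5: summing over pairings.** The edges $\Lambda'_j$, together with the links between the two slots of each index, form a single cycle. Given $\mathfrak m'$, the identification of slots is thus determined by the image of one slot. So at most $2k$ choices of $\pi$ and the Wick pairing produce the same $\mathfrak m'$.

Summing over all perfect matchings,
$$\sum_{\mathfrak m'}d^{\nu}y^{k-\nu}=\prod_{j=0}^{k-1}(d+2jy).$$
This follows by induction on $k$: a fixed slot has one partner that closes a cycle and $2k-2$ that do not. With $y=9q^2$, the product is at most $(2d)^k$.

There are at most $(2em/k)^{2k}$ pairs $(S,S')$ of size $k$. Combining the five steps bounds the variance by
$$C\omega^2w^2\frac{q^2}d\sum_{k=1}^{m+1}\Big(\frac{Cd}n\Big)^k\Big(\frac mk\Big)^{4k}.$$
The inequality $(x/k)^{k}\le e^{x/e}$ completes the proof. ∎

### B.4 Completion of the Proof

We have $V_t=\sum_{h\ge0}(\pi_1B_h,B_{h-1})z_{t-h}$, with $B_{-1}=0$. Let $V'_t$ retain the terms with $h\le q$, and let $\Sigma'\preceq\Sigma$ be its covariance. Then $\|\Sigma-\Sigma'\|_{\mathcal N}\le Cr^{2q}$. By Markov's inequality, with probability tending to one,
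$$\max_{1\le t\le n}\|V_t\|\le n,\qquad\max_{1\le t\le n}\|V_t-V'_t\|\le nr^q.$$
Also, $\|G_i\|\le L^2/\tau$ and $m\le7a\log n$ for large $n$. Change the arguments of $\mathcal K$ one at a time. This shows that replacing $V_t$ by $V'_t$ in $\mathbb U_n$, or $\Sigma$ by $\Sigma'$ in (3), causes an error of at most $r^qn^{O(\log n)}=o(n^{-1})$.

For large $n$, the sequence $(V'_t)_{t>n/2}$ is independent of the data up to time $n/3$. Condition on those data and suppose that $\mathcal G$ holds. The modified statistic has mean $\mathcal K(\Sigma',\dots,\Sigma')$. With $W=(\mathcal D+\tau)^{-1/2}$, it has the form in Lemma B.4 for
$$v_t=(Q^{1/2}\oplus W)V_t',\qquad N_0=I\oplus0,\qquad N_i=0\oplus W^{-1}G_iW^{-1}.$$

We check the hypotheses of that lemma. By (11), we may take $\omega=Cn^{-4\delta}$. The diagonal blocks of $\Gamma$ have norms at most $\omega$ and $1$, so $\|\Gamma\|\le2$. Again by (11), we may take $w_i=1$ in the outer blocks and the reciprocal squared sines in the middle block. This gives $w=4^{L-1}/L^2\le n^\delta$.

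By (8), the $h$-th moving-average coefficient of $v_t$ has Hilbert–Schmidt norm at most $C\varrho^h\tau^{-1/(2a)}$. We may therefore take $d=C_1K^{-1/a}n$, with $C_1$ independent of $K$. Choose $K$ so large that the exponential in Lemma B.4 is at most $n^{2\delta}$. The conditional variance is then $O(n^{-1-4\delta}\log^7n)$, and hence
$$\mathbb U_n=\operatorname{tr}(Q\mathcal C_\varepsilon)+b_n+o_{\mathbb P}(n^{-1/2}).$$
Consequently,
$$\check\sigma_\varepsilon^2-\operatorname{tr}\mathcal C^\circ-b_n
=\operatorname{tr}\{(I-Q)(\widehat{\mathcal C}_\varepsilon-\mathcal C^\circ)\}-\operatorname{tr}\{Q(\mathcal C^\circ-\mathcal C_\varepsilon)\}+o_{\mathbb P}(n^{-1/2}).$$

Since $\operatorname{tr}(I-Q)\le\eta^{-1}\operatorname{tr}\widetilde{\mathcal C}=O_{\mathbb P}(n^\gamma)$, Lemma B.2 makes the first trace $O_{\mathbb P}(n^{-1/2-\gamma})$. In the second trace, the terms with $t\le n^{1/3}$ contribute $O_{\mathbb P}(n^{-2/3})$. Given $Q$, the remaining terms are independent and centered, with total variance at most $2\{\operatorname{tr}(Q\mathcal C_0)\}^2/n=o_{\mathbb P}(n^{-1})$. Together with Lemma B.3, this proves (i).

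For (ii), $\sqrt n\,\psi_n\to0$ and $\operatorname{Var}\|\varepsilon_1\|^2=2\|\mathcal C_\varepsilon\|_{\mathcal S}^2$. Moreover,
$$\|\widehat{\mathcal C}_\varepsilon-\mathcal C^\circ\|_{\mathcal S}^2\le\|\widehat{\mathcal C}_\varepsilon-\mathcal C^\circ\|\,(\operatorname{tr}\widehat{\mathcal C}_0+\operatorname{tr}\mathcal C^\circ)=o_{\mathbb P}(1),$$
so $\|\widehat{\mathcal C}_\varepsilon\|_{\mathcal S}\to\|\mathcal C_\varepsilon\|_{\mathcal S}$ in probability. The central limit theorem and Slutsky's lemma finish the proof. ∎

## Appendix C. Proof of Theorem 3

Both models below have $\mathcal C_0=\operatorname{diag}(j^{-a})$ and $\mathcal D=\mathcal C_0\oplus\dots\oplus\mathcal C_0$. Thus $\mathfrak d(s)\asymp s^{-1/a}$ for $s\le1$. Let $k=\lceil\epsilon n^{1/a}\rceil$ and $\kappa=\lambda_k(\mathcal D)\asymp k^{-a}$, where the small constant $\epsilon$ is fixed in Case 1.

We work on the event of Lemma B.1 for $\widehat{\mathcal D}$, on which $\kappa/3\le\widehat\lambda_k\le2\kappa$ for large $n$. Since $\operatorname{tr}\mathcal C^\circ-\sigma_\varepsilon^2=O_{\mathbb P}(n^{-1/2})$ and $a<2$, it suffices to bound $|\widehat\sigma_\varepsilon^2-\operatorname{tr}\mathcal C^\circ|$ from below.

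**Case 1: $k_n<k$ or $\alpha_n>\kappa^2$.** Put $\kappa'=\kappa/3$, $s=\kappa'/100$ and $g(\lambda)=1/\max(\lambda,\kappa')$. Then $\widehat{\mathcal D}^\dagger\preceq g(\widehat{\mathcal D})$, so $\widehat\sigma_\varepsilon^2-\operatorname{tr}\mathcal C^\circ$ is at least the trace of (10).

Let $\Pi$ be the spectral projector of $\mathcal C_0$ for $[3s,6s]$, whose rank is of order $k$. Take $\rho_p=r^p\Pi$, all other coefficients zero, and $\mathcal C_\varepsilon=(I-r^{2p}\Pi)\mathcal C_0$. As in Section A.3, this model is in $\mathcal P_a$.

For $\lambda\ge0$,
$$\lambda\{1-\lambda g(\lambda)\}=\lambda(1-\lambda/\kappa')_+\ge s\Big(1-\frac s{\lambda+s}-\frac\lambda{\kappa'}\Big).$$
If $e$ is a unit eigenvector of $\mathcal D$ with eigenvalue in $[3s,6s]$, Lemma B.1 therefore gives
$$\langle e,\widehat{\mathcal D}R_ge\rangle\ge s\big(1-\tfrac12-\tfrac1{10}\big).$$
The first term of (10) thus has trace at least $ck\kappa$. Bounding the other terms as in Lemma B.2, with $\|\boldsymbol\rho\|_{\mathcal S}^2\le Ck$, we obtain
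$$\widehat\sigma_\varepsilon^2-\operatorname{tr}\mathcal C^\circ\ge ck\kappa-C\sqrt{k\kappa Z(\kappa')}-CZ(\kappa').$$
These constants do not depend on $\epsilon$. By (9), $\mathbb EZ(\kappa')\le Ck/n\le C\epsilon^ak\kappa$. For small $\epsilon$, Markov's inequality makes the right side at least $ck\kappa/2\asymp n^{1/a-1}$ with probability at least $1/2$.

**Case 2: $k_n\ge k$ and $\alpha_n\le\kappa^2$.** Take $\boldsymbol\rho=0$, so that $\operatorname{tr}\mathcal C^\circ-\widehat\sigma_\varepsilon^2=\operatorname{tr}(U\widehat{\mathcal D}^\dagger U^*)$. Every empirical eigenvalue $\lambda>2\kappa$ is retained, with weight at least $1/(2\lambda)$. Hence, for $B\ge1$,
$$\widehat{\mathcal D}^\dagger\succeq\tfrac12\big\{(\widehat{\mathcal D}+B\kappa)^{-1}-3B^{-1}(\widehat{\mathcal D}+\kappa)^{-1}\big\},$$
because the right side is nonpositive at eigenvalues $\lambda\le2\kappa$. Lemma B.1 yields
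$$\operatorname{tr}(U\widehat{\mathcal D}^\dagger U^*)\ge\zeta:=\tfrac13Z(B\kappa)-3B^{-1}Z(\kappa).$$
By (9), $\mathbb E\zeta\ge(cB^{-1/a}-CB^{-1})k/n$. Since $a>1$, this is at least a positive multiple of $k/n$ for a large fixed $B$.

Each $Z(s)$ is a sum of squares of Gaussian chaos variables of degree two. Their $L^4$ norms are at most three times their $L^2$ norms, by hypercontractivity. Minkowski's inequality gives $\{\mathbb EZ(s)^2\}^{1/2}\le9\,\mathbb EZ(s)$, and so $\mathbb E\zeta^2\le C(k/n)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\zeta\ge\mathbb E\zeta/2)\ge\frac{(\mathbb E\zeta)^2}{4\,\mathbb E\zeta^2}\ge c.$$
Since $k/n\asymp n^{1/a-1}$, the proof is complete. ∎
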